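# The Price of Edge Marginals: Near-Tight Bounds for the Blindfolded Traveler's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a robot can plan with contact feedback when its planner sees the belief only through the probability that each roadmap edge is free. The Collision Measure policy for the Blindfolded Traveler's Problem (BTP) is of this kind. We consider the simplified BTP, in which a blocked edge costs twice its weight, on undirected graphs with at most $m$ edges and with a prior of $N$ equally weighted particles. The benchmark is the optimal policy that knows the prior. We show that the best approximation ratio of a deterministic policy of this kind is $\Theta(N)$, and that Collision Measure loses a factor arbitrarily close to $N$ however it is tuned. For randomized policies we prove a lower bound of $\Omega(\sqrt{N\log m})$ when $N^2\le m\le 2^N$. The exponent $1/2$ is correct: we give a randomized policy with ratio $O(\sqrt N\log^9(Nm))$ and polynomial expected running time. It learns correlations from the way the edge probabilities change as the robot moves.

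## 1 Introduction

We consider a robot that moves on a roadmap and detects obstacles only by running into them. Saund, Choudhury, Srinivasa and Berenson [1] model this task as the *Blindfolded Traveler's Problem* (BTP). In their system a belief module, such as a particle filter, reports the posterior probability $p(e)$ that each edge is valid. The *Collision Measure* (CM) policy then follows a shortest path under the weights $w(e)-\alpha\log p(e)$. This interface is attractive because the planner never handles whole worlds and the belief module can be exchanged freely.

The interface also hides information. Suppose an arm can approach a cabinet from several sides, and each side offers many short reaching motions that are individually unlikely to succeed. On one side the motions succeed in different worlds, so trying all of them is sure to work. On the other sides they succeed or fail together. All sides look the same to the planner.

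The authors of [1] describe a small trap for CM caused by correlation, judge it to be mild, and suggest tuning $\alpha$. We ask what is possible with any amount of tuning or redesign:

> How close to optimal can a policy be if it reads the belief only through the posterior probabilities of single edges?

We call such policies *marginal*. They may have unlimited memory, and this matters because *the changes in the marginals carry information about correlations*. When an attempt rules out some worlds, the update shows which other attempts would have ruled out one of the same worlds. In the worst case a deterministic policy gains only a constant factor from this information. A randomized policy can gain nearly a factor of $\sqrt N$, and no more.

Our results concern the simplified BTP on undirected graphs with at most $m$ edges, where each possible world has probability at least $1/N$. We prove the following:

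- Deterministic marginal policies have best ratio between $N$ and $2N-1$. One instance defeats CM for every $\alpha$, as well as the path-ratio rule used in [1] to justify CM. (Section 4.1)
- Randomized marginal policies have ratio $\Omega(\sqrt{N\log m})$ when $N^2\le m\le2^N$. (Section 4.2)
- A randomized marginal policy achieves ratio $O(\sqrt N\log^9(Nm))$. (Section 5)

For $N^2\le m\le N^{O(1)}$, the best ratio available through this interface is therefore $\sqrt N$ up to logarithmic factors. The lower bounds use no complexity assumptions. The policy of Section 5 has large constants, and its purpose is to show that the exponent in the lower bound cannot be raised. Proofs are in the appendix.

## 2 Related Work

BTP was introduced in [1] and extended in [2]. Our references to numbered statements are to [1]. Its CM policy adapts the collision measure of [3]. Section 5.1 of [1] reports a factor of 8 for the rule that minimizes path length divided by path success probability. The supporting Corollary 1 compares this rule with the best sequence of whole-path attempts that returns to the start after each failure. Our Theorem 1 shows that no constant bound holds against the optimal unrestricted policy.

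BTP is a relative of the Canadian Traveler's Problem [4], for which there are bad examples for particular heuristics [5] and competitive bounds against a clairvoyant traveler [6]. Our lower bounds cover a whole class of policies, and our benchmark must itself discover the world. When the full prior is available, logarithmic or polylogarithmic guarantees are known for the Bayesian Canadian Traveler's Problem [7] and for adaptive routing [8]. We borrow from these papers the idea of following majority outcomes until the belief is halved. Their planners evaluate how much probability a whole route eliminates, which a marginal policy cannot do.

The cost of knowing only marginals has been studied in robust stochastic optimization [9] and prophet inequalities [10]. There the marginals are given once and are not updated. Closest to our setting, Downie et al. [11] prove lower bounds for submodular maximization when only sets of bounded size can be evaluated. Our policies have more information, since their marginals are conditioned on the entire history, and our constructions must hide the good route from these updates too. In covert set cover [12] the sets are also hidden, but the algorithm can query individual elements. We know of no earlier characterization of marginal policies for either traveler's problem.

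Several of our tools are standard. Nested random halving appears in lower bounds for online set cover [13]. Multiplicative growth of capacities comes from online network design [14], and alternating between learning and covering comes from [15]. We also use random hierarchical partitions [16], the tree rounding of Garg, Konjevod and Ravi [17], and a leave-one-out sampling argument in the spirit of Clarkson [18]. The new difficulties are that we observe only anonymous groups of worlds and that each observation must be paid for by travel.

## 3 Problem Statement

### 3.1 The Simplified BTP

Let $\mathcal G=(\mathcal V,\mathcal E,w)$ be an undirected graph with at most $m$ edges, positive weights, a start $v_s$ and a goal $v_g\ne v_s$. Parallel edges are allowed. A *world* $\phi$ labels each edge valid or invalid and contains a valid path from $v_s$ to $v_g$. The true world is drawn from a prior $\mathcal P$.

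The traveler attempts edges incident to its position. A valid edge $e$ is crossed at cost $w(e)$. An invalid edge costs $2w(e)$ and leaves the traveler in place. This is the case $\eta\equiv1$ for which [1] proves NP-completeness.

The prior has *resolution $N$* if each world in its support has probability at least $1/N$. A filter with $N$ equally weighted particles is an example. Fix an optimal deterministic policy $\pi^*$ that knows $\mathcal P$. Write $c^*(\phi)$ for its cost in world $\phi$, and let $\mathrm{OPT}=\mathbb E[c^*(\phi)]$. Logarithms are base 2.

### 3.2 Marginal Policies

A *marginal policy* knows $\mathcal G,v_s,v_g$ and $N$, but not $\mathcal P$. Before each attempt it receives the exact values

$$p(e)=P(e\text{ is valid}\mid\psi),\qquad e\in\mathcal E,$$

where $\psi$ is the history of observations. It may remember everything and compute without limit. A *randomized* marginal policy also has private coins, tossed after the prior is fixed. The *ratio* of a policy is its expected cost divided by $\mathrm{OPT}$.

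CM is marginal for every $\alpha\ge0$, with edges of probability zero deleted. The case $\alpha=0$ is Optimism in the Face of Uncertainty. Policies that sample whole worlds, such as Thompson Sampling, are not marginal.

## 4 Traps for Marginal Policies

Both lower bounds use *hub graphs*. The start is joined to each of several *hubs* by an always-valid *stem*. Each hub is joined to the goal by $N$ short parallel *exits*, numbered $1,\dots,N$. There are $N$ equally likely worlds, and each exit is valid in exactly one of them, its *owner*. For every exit,

$$p(e)=\begin{cases}0&\text{if its owner has been excluded,}\\ 1/(\text{number of worlds not excluded})&\text{otherwise.}\end{cases}\tag{1}$$

The marginals thus do not show how many different worlds own the remaining exits of a hub.

### 4.1 Deterministic Policies

Take $N$ hubs and give them the hidden *ranks* $1,\dots,N$ in some order. Exit $k$ of the hub of rank $r$ is owned by $\phi_{\min(k,r)}$. The hub of rank $N$ leads to the goal in every world. An adversary can make it the last hub that a deterministic policy visits.

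**Theorem 1.** *Let $N\ge2$ and $0<\varepsilon<1$. There is a hub graph with $N^2+N$ edges on which the following hold for the simplified BTP.*

*(a) Every deterministic marginal policy has ratio at least $N/(1+\varepsilon)$ for some uniform prior on $N$ worlds.*

*(b) A single such prior forces this ratio on CM for all $\alpha\ge0$, even if $\alpha$ changes over time and ties are broken at random. The same holds for the rule that follows a simple path $\xi$ minimizing $w(\xi)/P(\xi\text{ is valid}\mid\psi)$.*

*Conversely, some deterministic marginal policy has ratio at most $2N-1$ on every undirected instance of resolution $N$.*

### 4.2 Randomized Policies

Visiting hubs in random order escapes this trap. To slow a randomized policy we make high ranks exponentially rare and use many separate groups of hubs.

Take $q$ groups of $2^{J-1}$ hubs. In group $i$, let $H_{i,0}$ contain all hubs. For $1\le j<J$, let $H_{i,j}$ be a uniformly random half of $H_{i,j-1}$, and put $H_{i,J}=\emptyset$. The hubs in $H_{i,r-1}\setminus H_{i,r}$ have rank $r$, so exactly one hub in each group has rank $J$. Exit $k$ of a hub of rank $r$ in group $i$ is owned by the world $\phi_{i,\min(k,r)}$.

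This uses $qJ$ worlds. Call the other $N-qJ$ worlds *common*. Choose a group $i^*$ uniformly and independently, and call its rank-$J$ hub the *master*. Reassign exits $J+1,\dots,N$ of the master to common worlds, so that each common world owns at least one.

A policy that knows the prior goes to the master first. A marginal policy needs on the order of $J$ visits to reach the top of one group, and it does not know which group to climb.

**Theorem 2.** *Let $N\ge4$ and $N^2\le m\le2^N$. There is a hub graph with at most $m$ edges on which every randomized marginal policy for the simplified BTP has ratio $\Omega(\sqrt{N\log m})$ for some uniform prior on $N$ worlds.*

At $m=2^N$ the bound is $\Omega(N)$. Hence any guarantee sublinear in $N$ must depend on the size of the graph.

## 5 A Strategy with Ratio Near $\sqrt N$

**Theorem 3.** *There is a randomized marginal policy with ratio $O(\sqrt N\log^9(Nm))$ on every undirected instance of the simplified BTP with at most $m$ edges and resolution $N$. Its expected number of arithmetic operations is polynomial in $N$, $m$ and $\log(w_{\max}/w_{\min})$.*

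Throughout, $K=16+2\lceil\log(Nm)\rceil$.

### 5.1 Mapping a Phase to a Clearing Problem

Give each world the *mass* $\mu(\phi)=N\mathcal P(\phi)\ge1$. The policy can compute the total mass of the worlds consistent with its history: it is $N$ times the product of the conditional probabilities of the outcomes observed.

The policy works in *phases*, each starting at $v_s$. Let $\Omega$ be the set of consistent worlds at the start of a phase, and let $n=\mu(\Omega)\in[1,N]$. The phase ends when the goal is reached or the consistent mass is at most $n/2$. In the second case the traveler retraces its steps to $v_s$.

The *default* state of an edge is its more likely state at the start of the phase, with ties broken arbitrarily. Let $A(e)\subseteq\Omega$ be the set of worlds that disagree with the default on $e$. Since $\mu(A(e))\le n/2$, any non-default outcome ends the phase. It therefore suffices to say what the policy does while all outcomes are default.

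Let $\mathcal H$ be the component of $v_s$ in the graph of default-valid edges. For each vertex $v$ of this component and each edge $e$ of $\mathcal G$ at $v$, attach a new leaf $z$ to $v$ by an edge of length $w(e)$. Call $z$ a *site* and set $A(z)=A(e)$. Walking to $z$ and back means attempting $e$ and returning if it was crossed, which costs exactly $2w(e)$.

Crossing $e$ *kills* the worlds in $A(e)$, and visiting $z$ kills those in $A(z)$. A site is *live* if $A(z)$ contains a live world. The marginals and the total mass determine the live mass of every $A(z)$. So **if a part of the walk kills the unknown set $R$, the policy learns exactly which sets $A(z)$ meet $R$.**

We analyze walks in $\mathcal H$ under these rules and let them run to completion. The actual traveler follows such a walk only until its phase ends.

### 5.2 A Hierarchy of Sites

Let $Z$ consist of the sites and $v_s$, with the shortest-path metric $d$ of $\mathcal H$. Then $|Z|\le2m+1$. We use the following theorem.

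**Fact ([16]).** *For a finite metric $(Z,d)$ one can sample in polynomial time nested partitions of $Z$, one for each level $j\in\mathbb Z$, whose level-$j$ cells have diameter at most $2^j$ and which satisfy*

$$\mathbb E[d_T(y,z)]\le C_0\log|Z|\cdot d(y,z)\qquad\text{for all }y,z\in Z.$$

*Here $d_T(y,z)$ is the sum of $2^j$ over the levels $j$ that separate $y$ from $z$, and $C_0\ge1$ is an absolute constant.*

For a set $Y$ of sites, let $k_j(Y)$ be the number of level-$j$ cells meeting $Y\cup\{v_s\}$. Define $\|Y\|=\sum_j2^j(k_j(Y)-1)$.

Call $\Lambda>0$ *adequate* if for every $L\in(0,2\Lambda/\sqrt n\,]$ there is a set $Y_L$ of sites with

$$\|Y_L\|\le L,\qquad \mu(\Omega_L)\le\Lambda/L,\qquad\text{where }\ \Omega_L=\Omega\setminus\bigcup_{z\in Y_L}A(z).\tag{2}$$

The sets $Y_L$ will come from initial parts of the route of $\pi^*$. The policy never sees them, and it guesses $\Lambda$ by doubling.

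### 5.3 Flows and Rounding

Let $\mathcal T$ be a tree of cells on $h+1$ consecutive levels. Give its nodes capacities $\gamma\ge0$, with capacity 1 at the root $o$. A set $R$ of worlds *touches* a leaf if $R$ meets $A(z)$ for some site $z$ in that leaf.

For a leaf $u$, put $g_\gamma(R,u)=\gamma(u)$ if $R$ touches $u$, and $0$ otherwise. For an internal node put

$$D_\gamma(R,u)=\sum_{u'\text{ child of }u}g_\gamma(R,u'),\qquad g_\gamma(R,u)=\min\{\gamma(u),D_\gamma(R,u)\}.$$

By induction on the tree, $g$ is monotone in $R$ and $\gamma$, and subadditive in $R$. Define a flow from the root to the touched leaves by

$$f_\gamma(R,o)=g_\gamma(R,o),\qquad f_\gamma(R,u')=f_\gamma(R,u)\,\frac{g_\gamma(R,u')}{D_\gamma(R,u)}\tag{3}$$

for each child $u'$ of $u$, with $0/0=0$. Then $f\le g\le\gamma$, and the flow sums to at most 1 at each depth.

To *round* $\gamma$ as in [17], let $\hat\gamma(u)$ be the least capacity on the path from $o$ to $u$. Select the root, and select each child $u'$ of a selected node $u$ independently with probability $\hat\gamma(u')/\hat\gamma(u)$. Fix a representative point in each cell, using $v_s$ for the root. A depth-first traversal of the selected representatives along shortest paths gives a closed walk from $v_s$.

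### 5.4 The Clearing Procedure

Put

$$b(s)=2^7K^5\sqrt{\Lambda s}.\tag{4}$$

Algorithm 1 receives a closed walk $W$ from $v_s$ and a family $\mathcal C$ of cells of level $\log s$, each meeting $W$. It returns when no site in these cells is live. In each cell we fix an *anchor* on $W$. The *excursion* to a site follows a fixed shortest path from its anchor to the site and back, so its length is at most $2s$.

```
Algorithm 1: CLEAR(W, C, s)
 1  b ← b(s)
 2  if N·s ≤ b then
 3      walk W, making the excursion to each site in C that is
            still live when its turn comes; return
 4  walk W
 5  h ← least integer with 8K³·2^h ≥ b/s;  t_i ← 8K³·2^i;  t ← t_h
 6  while some site in C is live do                          // sweep
 7      F ← set of live sites in C
 8      for a = 2^⌊log N⌋, ..., 4, 2, 1 do                   // stage
 9          L ← 8KΛs/(ab);  λ ← the integer with L < 2^λ ≤ 2L
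10          T ← tree of the cells of levels λ, ..., λ−h
                inside the level-λ cell of v_s
11          γ ← 1/(2m+1) on the leaves of T, and 1 elsewhere
12          repeat K times                                   // epoch
13              draw z_1, ..., z_t independently and uniformly from F
14              walk W, making the excursions to z_1, ..., z_t
                    as their anchors are reached
15              R_l ← worlds killed by the excursion to z_l
16              γ'(o) ← 1;  γ'(u) ← max{ f_γ(R_l,u) : l ≤ t_i }
                    for each node u of depth i ≥ 1
17              round γ' independently 4aK² times;
                    W' ← concatenated walks;  C' ← selected leaves
18              CLEAR(W', C', 2^(λ−h))
19              γ(u) ← 2γ'(u) for every u ≠ o
```

Line 16 uses only which leaves each $R_l$ touches, so a marginal policy can execute it.

The idea of a stage is as follows. The sampled excursions show where else their worlds could have been killed. Line 16 keeps capacity only where the samples use it, and lines 17–18 kill the worlds that receive much flow. This leaves room to double the capacities. For a typical site, the leaves that contain a point of $Y_L$ and could kill one of its remaining worlds double in capacity in every epoch. This cannot happen $K$ times, so its remaining worlds must lie in $\Omega_L$. That set is small enough for sampling alone to handle.

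### 5.5 The Policy

Let $d_0$ be the distance from $v_s$ to $v_g$ in the full graph $\mathcal G$. A phase runs *trials* with $\Lambda=nd_0,\ 2nd_0,\ 4nd_0,\dots$ until the phase ends. A trial does the following.

1. If some default-valid path to $v_g$ has length at most $2\Lambda/\sqrt n$, follow it.
2. Otherwise sample a new hierarchy, and let $s_0$ be the power of two in $(2\Lambda/n,\,4\Lambda/n]$. Run CLEAR with the trivial walk at $v_s$, the level-$\log s_0$ cell of $v_s$, and $s=s_0$. If the length walked is about to exceed $2^{14}K^8\Lambda/\sqrt n$, abort and retrace to $v_s$.

## 6 Conclusions

We determined, up to logarithmic factors in $N$ and $m$, what it costs to separate the planner from the belief by edge probabilities in the simplified undirected BTP. No deterministic replacement for Collision Measure has a worst-case ratio below $N$. Randomization and memory reduce the ratio to about $\sqrt N$ on graphs of polynomial size. Doing better requires more access to the belief or more structure in the instance.

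Our lower bounds use abstract graphs, and we have not realized them with a particular arm. The logarithmic gap between Theorems 2 and 3 remains open. So do upper bounds for partial blockages $\eta(e)<1$, and the value of reporting joint probabilities of a few edges.

# Appendix

## A Analysis of the Traps

### A.1 Proof of Theorem 1

Give the stems distinct weights in $[1,1+\varepsilon/2]$, and give every exit weight $\varepsilon/(4N)$. Trying all exits of the rank-$N$ hub shows that $\mathrm{OPT}\le1+\varepsilon$ for every assignment of ranks.

In world $\phi_j$, only hubs of rank at least $j$ have a valid exit. A policy whose first visits to hubs occur in the order of ranks $1,2,\dots$ therefore pays at least $2j-1$ in $\phi_j$. Its expected cost is at least $\frac1N\sum_j(2j-1)=N$. It remains to force this order.

*(a)* Simulate the policy, answering "invalid" for every exit. Assign rank $j$ to the $j$-th distinct hub reached, and stop when the last hub is reached.

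This simulation is well defined. When $r<N$ hubs have been reached, only worlds among $\phi_1,\dots,\phi_r$ can have been excluded. Exit $k$ of an unreached hub is owned by $\phi_k$ if $k\le r$, and by a world of index greater than $r$ otherwise. By (1), the marginals do not depend on the ranks still unassigned.

If some hubs are never reached, assign their ranks arbitrarily. The policy then never finishes in $\phi_N$. Otherwise its run in each world agrees with the simulation until it tries a valid exit or reaches the last hub, which gives the required order.

*(b)* Assign ranks in increasing order of stem weight. Every simple path to the goal contains exactly one exit, and all exits of positive probability have equal weight and equal probability. At a hub, each of the listed rules therefore tries such an exit if there is one, and otherwise returns to $v_s$. At $v_s$, it takes the lightest stem that leads to such an exit. After hubs $1,\dots,j-1$ are exhausted, this is the stem of hub $j$. The order is the same if the rule returns to $v_s$ after every failure.

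*The converse.* We use the backtracking argument of [1, Theorem 2]. Repeatedly follow a shortest path from $v_s$ to $v_g$ among the edges with $p(e)>0$, returning to $v_s$ after a failure. Each such path has length at most $w^*$, the length of a shortest valid path in the true world. A failure costs at most $2w^*$ and excludes a world that was possible when the path was chosen. There are at most $N$ worlds, so the total cost is at most $(2N-1)w^*\le(2N-1)c^*(\phi)$. □

### A.2 Proof of Theorem 2

Use the construction of Section 4.2 with

$$J=\lfloor(\log m)/4\rfloor\in[1,N/4],\qquad q=\big\lfloor\sqrt{N/(2J)}\big\rfloor\ge1.$$

Stems have weight 1 and exits have weight $1/(2N)$. The graph has $q2^{J-1}(N+1)\le m^{1/4}N^{3/2}\le m$ edges. Also $qJ\le q^2J\le N/2$, so the true world is common with probability at least $1/2$.

*The optimum.* Visiting a hub, trying all its exits and returning costs at most 3. Visit the master, and then if necessary the rank-$J$ hub of each other group. This gives

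$$\mathrm{OPT}\le3+3q\cdot qJ/N\le9/2.$$

*The null run.* Define the *null run* of the policy by answering "invalid" for every exit and reporting the values (1) for the owners as they were before the reassignment. This run does not depend on $i^*$.

In a common world, the actual run agrees with the null run until it arrives at the master. Indeed, the only exits whose owners differ are the master's exits $k>J$. Their owner is $\phi_{i^*,J}$ in the null run and a common world in the actual run. None of these worlds can be excluded away from the master.

*Progress in the null run.* Let $r_i$ be the largest rank visited in group $i$, initially 0, and reveal $H_{i,0},\dots,H_{i,r_i}$. Every excluded world $\phi_{i,j}$ has $j\le r_i$, and the exits it owns are determined by $H_{i,j-1}$ and $H_{i,j}$. Thus the coins and the revealed sets determine the run up to the choice of the next hub. Given this information, the unrevealed halvings are still uniform.

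The next hub visit therefore increases $\sum_ir_i$ by at least $l$ with probability at most $2^{1-l}$, for each $l\ge1$. The expected increase is at most 2. After $T=\lfloor qJ/4\rfloor$ visits, the expected number of groups with $r_i=J$ is at most $2T/J\le q/2$.

Since $i^*$ is uniform and independent of the null run, these visits miss the master with probability at least $1/2$. In that event the policy pays at least $T+1\ge qJ/4$ in every common world. Its expected cost, averaged over the random prior, is at least $qJ/16$, so some fixed prior also gives at least this cost. Finally, $qJ\ge\sqrt{NJ/8}$ and $J\ge(\log m)/8$. □

## B Analysis of the Strategy

### B.1 Parameters and Termination

Consider a call to CLEAR with $s\le4\Lambda/n$ that reaches line 4. By (4), $b/s\ge2^6K^5\sqrt n$. By line 2, $b/s<N$. Hence

$$1\le h\le K-1,\qquad b/s\le t\le2b/s,\qquad L\le\Lambda/\sqrt n.\tag{5}$$

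The scale $s'=2^{\lambda-h}$ of a recursive call satisfies

$$s'\le\frac{16K^3L}{t}\le\frac{2^7K^4\Lambda s^2}{b^2}=\frac{s}{2^7K^6},\qquad\text{so}\qquad b(s')\le\frac b{8K^3}.\tag{6}$$

Every sweep kills a world the first time it executes line 14. Thus all calls together perform at most $N$ sweeps, and each sweep has at most $K^2$ epochs. CLEAR therefore terminates after polynomially many operations, whether or not $\Lambda$ is adequate. When it returns, no site in its cells is live.

### B.2 Rounding

The following estimate is due to [17]. We include a short second-moment proof.

**Lemma 1.** *One rounding of $\gamma$ selects a leaf touched by $R$ with probability at least $g_\gamma(R,o)/(h+1)$.*

*Proof.* Write $f(u)=f_\gamma(R,u)$, assume $f(o)>0$, and ignore nodes with zero flow. Flow does not increase down the tree, so $f\le\hat\gamma$. Node $u$ is selected with probability $\hat\gamma(u)$.

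Let $X$ be the sum of $f(u)/\hat\gamma(u)$ over the selected leaves. Then $\mathbb EX=f(o)$. Writing $u\wedge u'$ for the lowest common ancestor,

$$\mathbb EX^2=\sum_{u,u'\text{ leaves}}\frac{f(u)f(u')}{\hat\gamma(u\wedge u')}\le\sum_{u}\frac{f(u)^2}{\hat\gamma(u)}\le(h+1)f(o).$$

Now use $P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. □

### B.3 Progress in One Sweep

**Lemma 2.** *Suppose $\Lambda$ is adequate and $s\le4\Lambda/n$. Given the state at the start of a sweep, the expected number of sites of $F$ that are live at its end is at most $\frac38|F|$.*

*Proof.* Let $B(z)$ be the set of currently live worlds that the excursion to $z$ would kill. It only shrinks with time. Since $W$ has already been walked, $B(z)$ contains the live part of $A(z)$, and walking $W$ again kills nothing.

Let $z_0$ be uniform in $F$ and independent of the algorithm. We show that for the stage with parameter $a$,

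$$P\big[\mu(B(z_0))<2a\text{ at its start and }\mu(B(z_0))\ge a\text{ at its end}\big]\le\frac3{8K}.\tag{7}$$

This suffices. There are at most $K$ stages, and the first has $2a>N$. So with probability at least $5/8$ the sweep ends with $\mu(B(z_0))<1$, which means that $B(z_0)$ is empty.

*Step 1: the invariant.* Fix a stage and a set $Y_L$ as in (2), which exists by (5). *Mark* the nodes of $\mathcal T$ that meet $Y_L\cup\{v_s\}$. Since $\|Y_L\|<2^\lambda$, all of $Y_L$ lies in the root cell, and at most $2^i$ nodes of depth $i$ are marked. Ancestors of marked nodes are marked.

Call a set $R$ *slack* if $D_\gamma(R,u)\le\gamma(u)$ at every marked internal node $u$. Subsets of slack sets are slack. For slack $R$, induction from the root using (3) gives

$$f_\gamma(R,u)=g_\gamma(R,u)\quad\text{at every marked node }u.\tag{8}$$

Call a site $z$ *good* after $\tau$ epochs if, for the current $B(z)$ and $\gamma$:

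1. $\mu(B(z))<2a$;
2. $B(z)$ is slack;
3. every marked leaf touched by $B(z)$ has capacity $2^\tau/(2m+1)$.

There are at most $2m+1$ leaves, so at $\tau=0$ the first condition implies the other two. Steps 2–4 show that, for each epoch, the probability that $z_0$ is good before it and not good after it is at most $1/(4K^2)$.

*Step 2: trimming rarely hurts.* Condition on the algorithm's state at the start of the epoch. The sites $z_0,z_1,\dots,z_t$ are independent and uniform in $F$. Using the sets $B$ at that moment, define

$$U_l=B(z_l)\setminus\bigcup_{0\le l'\le t,\ l'\ne l}B(z_{l'}),\qquad 0\le l\le t.$$

These sets are disjoint, and the pairs $(z_l,U_l)$ are exchangeable. After line 14, $B(z_0)$ equals $U_0$. For $l\ge1$, whatever the order of the excursions, $R_l$ contains $U_l$ and is contained in the value of $B(z_l)$ at the start of the epoch.

Fix a marked node $u$ of depth $i\ge1$. Put $X_l=g_\gamma(U_l,u)$ if $z_l$ is good at the start of the epoch, and $X_l=0$ otherwise. If $1\le l\le t_i$ and $z_l$ is good, then $R_l$ is slack, and (8) gives

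$$X_l\le g_\gamma(R_l,u)=f_\gamma(R_l,u)\le\gamma'(u).$$

Hence $X_0>\gamma'(u)$ only if $X_0$ is the strict maximum of $X_0,\dots,X_{t_i}$. By exchangeability, this has probability at most $1/(t_i+1)$. We take a union bound over the marked nodes. Except with probability $\sum_{i=1}^h2^i/t_i\le1/(8K^2)$,

$$X_0\le\gamma'(u)\quad\text{for the variable }X_0\text{ of every marked node }u\ne o.\tag{9}$$

*Step 3: worlds with much flow die.* Suppose $g_{\gamma'}(\{\phi\},o)\ge1/(4a)$. By Lemma 1, each rounding selects a leaf touched by $\{\phi\}$ with probability at least $1/(4aK)$. If any rounding does, $\phi$ is dead after line 18. All $4aK^2$ roundings fail with probability at most $e^{-K}$. Thus, except with probability $Ne^{-K}\le1/(8K^2)$,

$$g_{\gamma'}(\{\phi\},o)<\frac1{4a}\quad\text{for every world }\phi\text{ that is live after line 18.}\tag{10}$$

*Step 4: doubling is safe.* Suppose $z_0$ was good and that (9) and (10) hold. Let $U\subseteq U_0$ be $B(z_0)$ after line 18. Since flows respect capacities, $\gamma'\le\gamma$.

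At a marked internal node $u\ne o$, slackness of $U_0$ and (9) give

$$D_{\gamma'}(U,u)\le D_\gamma(U_0,u)=g_\gamma(U_0,u)\le\gamma'(u).$$

At a marked leaf $u$ touched by $U$, (9) gives $\gamma(u)=g_\gamma(U_0,u)\le\gamma'(u)$. So $\gamma'(u)=\gamma(u)$.

At the root, we use that $U$ has fewer than $2a$ worlds, since each has mass at least 1. Subadditivity and (10) give $g_{\gamma'}(U,o)<1/2$. The root has capacity 1, so $D_{\gamma'}(U,o)<1/2$.

Line 19 doubles all capacities except that of the root, and so doubles every value of $D$. Hence $U$ is slack for the new capacities, and the marked leaves it touches have doubled in capacity. Thus $z_0$ is still good.

*Step 5: the end of the stage.* Summing over the $K$ epochs, the probability that $z_0$ starts good and does not end good is at most $1/(4K)$. Suppose it ends good. By (8), a marked leaf touched by $B(z_0)$ would carry flow $2^K/(2m+1)>1$, which is impossible. So $B(z_0)$ touches no marked leaf, and therefore $B(z_0)\subseteq\Omega_L$.

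Now take the sets $U_0,\dots,U_t$ of the first epoch of the stage. They are disjoint and exchangeable, so (2) and (5) give

$$\mathbb E\,\mu(U_0\cap\Omega_L)\le\frac{\Lambda}{L(t+1)}\le\frac{\Lambda s}{Lb}=\frac a{8K}.$$

By Markov's inequality, $\mu(U_0\cap\Omega_L)\ge a$ with probability at most $1/(8K)$. The final $B(z_0)$ is contained in $U_0$, so adding the two error probabilities proves (7). □

### B.4 The Cost of Clearing

Write $|W|$ for the length of a walk.

**Lemma 3.** *Suppose $\Lambda$ is adequate and $s\le4\Lambda/n$. For any set of live worlds in $\Omega$, the expected length walked by $\mathrm{CLEAR}(W,\mathcal C,s)$ is at most $8K^3(|W|+b(s))$.*

*Proof.* We use induction on the power of two $s$. The condition $Ns\le b(s)$ holds for all sufficiently small $s$. When it holds, each excursion kills a world, so the length is at most $|W|+2sN\le|W|+2b$.

Otherwise consider one epoch, conditioned on its past. By (5), line 14 costs at most $|W|+2st\le|W|+4b$.

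At depth $i$, the capacities $\gamma'$ are maxima of $t_i$ flows, each of total value at most 1. One rounding therefore selects at most $t_i$ nodes of depth $i$ in expectation. Each adds at most twice its parent's diameter to the walk, which is at most $2^{\lambda-i+2}$. Hence

$$\mathbb E|W'|\le4aK^2\sum_{i=1}^ht_i2^{\lambda-i+2}\le2^8K^6aL=\frac{2^{11}K^7\Lambda s}{b}=\frac b{8K^3}.$$

By (6) and induction, line 18 has expected cost at most $2b$. An epoch thus costs at most $|W|+6b$ in expectation, and a sweep at most $K^2(|W|+6b)$, conditioned on the past.

By Lemma 2, the expected number of sweeps in this call is at most $\sum_{j\ge0}\min\{1,2m(3/8)^j\}\le K$. Including line 4, the total is at most $|W|+K^3(|W|+6b)\le8K^3(|W|+b)$. □

### B.5 Comparison with the Optimal Policy

For the current phase, put $S=\sum_{\phi\in\Omega}\mu(\phi)c^*(\phi)$.

**Lemma 4.** *Suppose $\Lambda\ge48C_0KS$ and no default-valid path from $v_s$ to $v_g$ has length at most $2\Lambda/\sqrt n$. Then $\Lambda$ is adequate with probability at least $7/8$ over the choice of hierarchy.*

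*Proof.* Simulate $\pi^*$ from its beginning with default outcomes. Stop when it reaches the goal or every world of $\Omega$ has been contradicted. The simulation is finite, because it agrees with the run of $\pi^*$ in each world not yet contradicted.

Let $e_1,e_2,\dots$ be the edges attempted, let $y_1,y_2,\dots$ be the corresponding sites, and put $y_0=v_s$. Then $d(y_0,y_1)=w(e_1)$, and $d(y_{i-1},y_i)\le2w(e_{i-1})+w(e_i)$ for $i\ge2$.

Suppose $\phi$ is first contradicted at attempt $l$. Then $\phi\in A(y_l)$, and $\pi^*$ makes the same first $l$ attempts in $\phi$. So $\sum_{i\le l}d(y_{i-1},y_i)\le3c^*(\phi)$. Define $\ell(\phi)=\sum_{i\le l}d_T(y_{i-1},y_i)$.

By the Fact of Section 5.2, the sum of $\mu(\phi)\ell(\phi)$ over contradicted worlds has expectation at most $3C_0KS$. With probability at least $7/8$ it is at most $24C_0KS\le\Lambda/2$. Assume this holds.

For $L\le2\Lambda/\sqrt n$, let $Y_L$ consist of the sites in the longest initial segment of $y_0,y_1,\dots$ whose $d_T$-length is at most $L$. Each step that enters a new level-$j$ cell contributes $2^j$ to that length, so $\|Y_L\|\le L$.

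A contradicted world in $\Omega_L$ has $\ell(\phi)>L$, so such worlds have total mass at most $\Lambda/(2L)$. In a world that is never contradicted, $\pi^*$ reaches the goal along default-valid edges, so $c^*(\phi)>L$. These worlds have total mass at most $S/L\le\Lambda/(2L)$. This proves (2). □

### B.6 Proof of Theorem 3

A trial costs $O(K^8\Lambda/\sqrt n)$, including a possible final non-default outcome and the return to $v_s$.

We claim that a trial with $\Lambda\ge48C_0KS$ ends the phase with probability at least $3/4$, whatever the true world and the earlier trials. If the trial follows a default-valid path, it reaches the goal or observes a non-default outcome, and the phase ends.

Otherwise $\Lambda$ is adequate with probability at least $7/8$ by Lemma 4. Assume that it is, and take $L=2\Lambda/n$ in (2). Since $\|Y_L\|<s_0$, the set $Y_L$ lies in the cell being cleared. A completed call therefore leaves live mass at most $\Lambda/L=n/2$. By Lemma 3, the expected length of the call is at most

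$$8K^3b(s_0)\le2^{11}K^8\Lambda/\sqrt n.$$

So the call is aborted with probability at most $1/8$, and the claim follows.

The first guess satisfies $nd_0\le S$. The guesses double, and once they reach $48C_0KS$ the probability of continuing falls by a factor of at least 4 per trial. The expected cost of a phase is therefore

$$O\big(K^9S/\sqrt n\big)=O(K^9)\,\sqrt n\cdot\frac Sn.$$

The policy's actions depend on the true world only through its observations. So $S/n$ is the expectation of $c^*(\phi)$ conditioned on the observations and coins preceding the phase. In phase $r=0,1,\dots$ we have $1\le n\le N2^{-r}$, and in particular there are at most $\log N+1$ phases. Taking expectations and summing over the phases bounds the expected cost by

$$O(K^9)\sum_{r\ge0}\sqrt{N2^{-r}}\cdot\mathrm{OPT}=O\big(\sqrt N\log^9(Nm)\big)\cdot\mathrm{OPT}.$$

Finally, each trial takes polynomially many operations by Section B.1. The expected number of trials in a phase is $O(\log(KS/(nd_0)))$. Here $d_0\ge w_{\min}$, and $S\le N\cdot\mathrm{OPT}\le2N^2m\,w_{\max}$ by the backtracking policy of Section A.1. This gives the stated running time. □
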